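# A short proof of the optimality theorem under the basic constraint qualification for quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Kuroiwa proved that their basic constraint qualification is equivalent to a multiplier rule for quasiconvex objectives having a finite or compactly indexed generator with certain regularity properties. In this paper, we give a short proof of their theorem. One compactness argument along a feasible segment, followed by the Hahn–Banach theorem, treats both kinds of generator. In the compact case, continuity of the Dini derivatives is needed only to obtain a bound.

**Keywords:** quasiconvex programming, optimality condition, constraint qualification, generator

## 1. Introduction

Let $X$ be a real locally convex Hausdorff space and $I$ an arbitrary set. This paper concerns the problem

$$
\begin{cases}\text{minimize } f(x),\\ \text{subject to } g_i(x)\le 0\quad (i\in I),\end{cases}
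$$

where $f,g_i:X\to[-\infty,\infty]$ are lower semicontinuous and quasiconvex. For convex data, Li, Ng and Pong [5] showed that the basic constraint qualification (the BCQ) is equivalent to the validity of the Lagrange multiplier rule for a natural class of objectives. Suzuki and Kuroiwa [9, Theorems 2 and 3] extended this equivalence to quasiconvex data, with a condition called the Q-BCQ. They used Penot and Volle's representation [7] of a lower semicontinuous quasiconvex function as a supremum of non-decreasing functions of linear functionals.

Later work includes calculus rules for the associated subdifferential [11], optimality conditions in terms of the Greenberg–Pierskalla subdifferential [12], and formulas for normal cones to sublevel sets of quasiconvex suprema [3]. The only proof of the full equivalence known to us is the original one.

The main work in that proof is a necessary condition for a local minimizer on a convex set [9, Theorem 1]. There, a direction is obtained by separation, shown to be tangent, and approximated by a feasible direction. Finite and compact generators are then treated separately, the latter by passing to the limit in Dini derivatives.

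Our purpose is to replace this argument by a simpler one. We start with a feasible direction, so no approximation is needed. One chain of inequalities then removes both the distinction between cases and the limit of derivatives. We use no result of [9], and the only substantial theorems that we quote are those of Hahn–Banach and Fenchel–Moreau.

Section 2 fixes notation and proves two standard facts. Section 3 contains the new argument. Section 4 deduces the full equivalence theorem. Section 5 illustrates the hypotheses by examples.

## 2. Preliminaries

Write $X^*$ for the continuous dual of $X$. For $V\subset X^*$, let $\operatorname{clco}V$ be its weak\*-closed convex hull. Let $\operatorname{coneco}V$ be the set of finite nonnegative combinations of elements of $V$, with $\operatorname{coneco}\emptyset=\{0\}$. The set $V$ is *equicontinuous* if its elements are uniformly bounded on some neighborhood of $0$. Finite sets are equicontinuous, and so are norm-bounded sets when $X$ is normed.

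For a convex set $A$ and $x_0\in A$, put

$$N_A(x_0)=\{u\in X^*\mid \langle u,y-x_0\rangle\le0\text{ for all }y\in A\}.$$

We abbreviate lower and upper semicontinuous to lsc and usc. The symbols $\delta_A$, $f^*$ and $\partial f$ denote the indicator function, the Fenchel conjugate and the convex subdifferential. The set of proper lsc convex functions on $X$ is $\Gamma_0(X)$.

Let $Q$ be the set of lsc non-decreasing functions $k:\mathbb R\to[-\infty,\infty]$. Following [10], a family $G=\{(k_s,w_s)\mid s\in S\}\subset Q\times X^*$ is a *generator* of $f$ if $f=\sup_{s\in S}k_s\circ w_s$. For $k\in Q$, put

$$k^{-1}(a)=\sup\{r\in\mathbb R\mid k(r)\le a\}.$$

A real-valued $k\in Q$ is *lower left-hand Dini differentiable* if

$$D_-k(r)=\liminf_{\varepsilon\uparrow0}\frac{k(r+\varepsilon)-k(r)}{\varepsilon}$$

is finite for every $r$. We need only two properties of this derivative: $D_-k(r)\ge0$, and $D_-k(r)=0$ if $k$ is constant on $[r',r]$ for some $r'<r$.

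We use the following classical results (see [13]).

* **Hahn–Banach.** A real-valued sublinear function has a linear minorant. In a locally convex space, a point outside a nonempty closed convex set can be strictly separated from it by a continuous linear functional.
* **Fenchel–Moreau.** A proper lsc convex function on a locally convex Hausdorff space equals its biconjugate.

Both apply to $X^*$ with the weak\* topology, whose dual is $X$.

The next two lemmas are known, and their proofs are included for completeness. The first is a case of the Mazur–Orlicz theorem [6]. The method of an auxiliary sublinear function goes back to Pták [8].

**Lemma 1.** *Let $V\subset X^*$ be nonempty and equicontinuous, and let $D\subset X$ be nonempty and convex. If $\sup_{v\in V}\langle v,d\rangle\ge0$ for every $d\in D$, then some $u\in\operatorname{clco}V$ is nonnegative on $D$.*

*Proof.* The function $p(x)=\sup_{v\in V}\langle v,x\rangle$ is real-valued, continuous and sublinear. It is nonnegative on the convex cone $C=\{\lambda d\mid\lambda\ge0,\ d\in D\}$. Hence $q(x)=\inf_{c\in C}p(x+c)$ satisfies $-p(-x)\le q(x)\le p(x)$ and is sublinear.

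Take a linear $u\le q$. For $d\in D$ we have $-u(d)\le q(-d)\le p(0)=0$. Since $u\le p$, the functional $u$ is continuous and cannot be strictly separated from $\operatorname{clco}V$ by any $x\in X$. Thus $u\in\operatorname{clco}V$. ∎

The second is a case of the subdifferential sum formula of [1, 2]. That formula is also used in [9], without proof. It is needed only for convex objectives.

**Lemma 2.** *Let $A\subset X$ be closed and convex, and let $x_0\in A$. Suppose that $f\in\Gamma_0(X)$, $\operatorname{dom}f\cap A\ne\emptyset$, and $E=\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is weak\*-closed. Then $x_0$ minimizes $f$ on $A$ if and only if $0\in\partial f(x_0)+N_A(x_0)$.*

*Proof.* Sufficiency follows from the definitions. Suppose that $x_0$ is a minimizer. The set $E$ is closed, convex and stable under increasing the last coordinate, so it is the epigraph of a weak\*-lsc convex function $h$. By Fenchel–Moreau,

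$$h^*(x)=\sup_{(u,r)\in E}(\langle u,x\rangle-r)=f^{**}(x)+\delta_A^{**}(x)=f(x)+\delta_A(x).$$

This is finite at $x_0$, so $h$ is proper and $h(0)=h^{**}(0)=-f(x_0)$. Thus $(0,-f(x_0))\in E$, and some $u$ satisfies $f^*(u)+\delta_A^*(-u)\le-f(x_0)$. In other words,

$$\langle u,x-y\rangle\le f(x)-f(x_0)\qquad(x\in X,\ y\in A).$$

Taking $y=x_0$ gives $u\in\partial f(x_0)$. Taking $x=x_0$ gives $-u\in N_A(x_0)$. ∎

## 3. The subdifferential and minimization on a convex set

We recall the subdifferential of Suzuki and Kuroiwa and prove the necessary condition for a set constraint.

**Definition 1** ([9]). Let $G=\{(k_s,w_s)\mid s\in S\}$ be a nonempty generator of $f$ in which every $k_s$ is lower left-hand Dini differentiable. We call such a family a *Dini generator*. The set of indices *active* at $x$ is

$$S(x)=\{s\in S\mid k_s(\langle w_s,x\rangle)=f(x)\}.$$

For a given $x_0\in X$, put

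$$v_s=D_-k_s(\langle w_s,x_0\rangle)\,w_s,\qquad \partial_Gf(x_0)=\operatorname{clco}\{v_s\mid s\in S(x_0)\}.$$

Two kinds of Dini generator are considered in [9]:

* **(F)** $S$ is finite and every $k_s$ is continuous.
* **(C)** $X$ is a Banach space, $S$ is a compact topological space, $s\mapsto w_s$ is norm-continuous, $(s,r)\mapsto k_s(r)$ is usc, and $(s,r)\mapsto D_-k_s(r)$ is continuous.

Both kinds satisfy assumptions (a) and (b) below at every $x_0$. For (F), give $S$ the discrete topology. For (C), the map $s\mapsto v_s$ is norm-continuous on a compact space, and hence bounded.

**Theorem 1.** *Let $A\subset X$ be convex, let $x_0\in A$, and let $G=\{(k_s,w_s)\mid s\in S\}$ be a Dini generator of $f$. Assume that*

* **(a)** *$S$ is a compact topological space, $s\mapsto w_s$ is weak\*-continuous, and $(s,r)\mapsto k_s(r)$ is usc on $S\times\mathbb R$;*
* **(b)** *$\{v_s\mid s\in S(x_0)\}$ is equicontinuous.*

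*If $x_0$ is a local minimizer of $f$ on $A$, then*

$$0\in\partial_Gf(x_0)+N_A(x_0).$$

*Proof.* We may assume that $v_s\ne0$ for all $s\in S(x_0)$, since otherwise $0\in\partial_Gf(x_0)$. By (a), the supremum defining $f$ is attained at every point.

Fix $d\in A-x_0$. By (a), the set

$$M=\{(s,\tau)\in S\times[0,1]\mid k_s(\langle w_s,x_0+\tau d\rangle)\ge f(x_0),\ \ \langle w_s,d\rangle\ge0\}$$

is closed, and hence compact. For every sufficiently small $\tau>0$ we have $f(x_0+\tau d)\ge f(x_0)$. Take such a $\tau$ and any $s\in S(x_0+\tau d)$. If $\langle w_s,d\rangle<0$, then monotonicity of $k_s$ gives

$$f(x_0)\le k_s(\langle w_s,x_0+\tau d\rangle)\le k_s(\langle w_s,x_0\rangle)\le f(x_0).\tag{1}$$

Equality then holds throughout. So $s\in S(x_0)$, and $k_s$ is constant on an interval of positive length with right endpoint $\langle w_s,x_0\rangle$. This gives $v_s=0$, which was excluded. Therefore $(s,\tau)\in M$.

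The projection of $M$ to $[0,1]$ is compact and contains all small $\tau>0$, so it contains $0$. That is, some $s\in S(x_0)$ satisfies $\langle w_s,d\rangle\ge0$, and hence $\langle v_s,d\rangle\ge0$.

Since $d$ was arbitrary, Lemma 1 applies to $V=\{v_s\mid s\in S(x_0)\}$ and $D=A-x_0$. It gives $u\in\partial_Gf(x_0)$ with $-u\in N_A(x_0)$. ∎

Theorem 1 contains both cases of [9, Theorem 1]. Compactness arguments for maximizing indices are familiar from Danskin [4], and the observation that $k_s$ must be constant on an interval already occurs in [9]. There it is applied to a sequence of indices, and continuity of $D_-k_s$ carries the vanishing of the derivative to an active limit index. The additional observation in (1) is that *the index $s$ is itself active at $x_0$*. No limit of derivatives is therefore required.

The proof also dispenses with the Banach–Alaoglu theorem, the closedness of $\partial_Gf(x_0)+N_A(x_0)$, the tangent cone and the perturbation of a direction. It extracts no subsequences, so it applies as written when $S$ is compact but not sequentially compact.

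## 4. The basic constraint qualification

We now turn to inequality constraints. Let $g_i:X\to[-\infty,\infty]$ $(i\in I)$ be lsc quasiconvex functions with generators $\{(k_{(i,j)},w_{(i,j)})\mid j\in J_i\}\subset Q\times X^*$. No further regularity is imposed on these generators. Put

$$
\begin{aligned}
A&=\{x\in X\mid g_i(x)\le0\text{ for all }i\in I\},\\
T&=\{(i,j)\mid i\in I,\ j\in J_i\},\\
T(x)&=\{t\in T\mid k_t(\langle w_t,x\rangle)=0,\ k_t^{-1}(0)=\langle w_t,x\rangle\},\\
K(x)&=\operatorname{coneco}\{w_t\mid t\in T(x)\}.
\end{aligned}
$$

The set $A$ is closed and convex. For $B\subset X^*$, the relation $0\in B+K(x)$ is a multiplier rule with complementarity. It says exactly that

$$0\in B+\sum_{t\in T}\lambda_tw_t$$

for some finitely supported $\lambda\ge0$ that vanishes outside $T(x)$.

**Definition 2** ([9]). The *Q-BCQ* holds at $x_0\in A$, with respect to the given generators, if $N_A(x_0)=K(x_0)$.

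The inclusion $K(x_0)\subset N_A(x_0)$ is automatic. Indeed, if $t\in T(x_0)$ and $y\in A$, then $k_t(\langle w_t,y\rangle)\le0$, so $\langle w_t,y\rangle\le k_t^{-1}(0)=\langle w_t,x_0\rangle$.

In the following theorem, statements (i)–(v) are those of [9, Theorems 2 and 3]. Statement (vi) records the wider class of generators allowed by Theorem 1.

**Theorem 2.** *Let $x_0\in A$. Statements (i)–(iv) and (vi) below are equivalent. If $X$ is a Banach space, they are also equivalent to (v).*

* **(i)** *The Q-BCQ holds at $x_0$.*
* **(ii)** *For every $v\in X^*$, the point $x_0$ minimizes $v$ on $A$ if and only if $-v\in K(x_0)$.*
* **(iii)** *For every $f\in\Gamma_0(X)$ such that $\operatorname{dom}f\cap A\neq\emptyset$ and $\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$ is weak\*-closed, the point $x_0$ minimizes $f$ on $A$ if and only if $0\in\partial f(x_0)+K(x_0)$.*
* **(iv)** *For every $f$ with a Dini generator $G$ satisfying (F), if $x_0$ is a local minimizer of $f$ on $A$, then $0\in\partial_Gf(x_0)+K(x_0)$.*
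* **(v)** *Statement (iv) holds with (C) in place of (F).*
* **(vi)** *Statement (iv) holds with assumptions (a) and (b) of Theorem 1 in place of (F).*

*Proof.* Assume (i), so that $K(x_0)=N_A(x_0)$. Then Lemma 2 gives (iii), and Theorem 1 gives (vi). Statements (iv) and (v) are special cases of (vi).

Statement (iii) implies (ii). Indeed, for $v\in X^*$ we have $\partial v(x_0)=\{v\}$, and $\operatorname{epi}v^*+\operatorname{epi}\delta_A^*=(v,0)+\operatorname{epi}\delta_A^*$ is weak\*-closed.

Finally, let $u\in N_A(x_0)$. Then $x_0$ minimizes $f=-u$ on $A$. The generator $G=\{(\mathrm{id}_{\mathbb R},-u)\}$ satisfies (F), and also (C) when $X$ is a Banach space. Moreover, $\partial_Gf(x_0)=\{-u\}$. Thus each of (ii), (iv) and, in a Banach space, (v) gives $u\in K(x_0)$. Each therefore implies (i). ∎

This deduction from the set-constrained condition is essentially that of [9]. The simplification lies in Theorem 1.

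## 5. Scope of the results

The first example gives a generator covered by (vi) that satisfies neither (F) nor (C).

**Example 1.** Let $X$ be a nonzero normed space, not necessarily complete. Let $S$ be the closed unit ball of $X^*$, which is compact in the weak\* topology. Put $w_s=s$ and $k_s(r)=\min\{2r,r+1\}$. This family generates the nonconvex quasiconvex function

$$f(x)=\min\{2\|x\|,\|x\|+1\}.$$

Here $D_-k_s(r)$ equals $2$ for $r\le1$ and $1$ for $r>1$. Thus (C) fails, and (F) fails because $S$ is infinite. However, (a) holds, and (b) holds at every point because $\|v_s\|\le2$.

The second example shows that neither compactness nor upper semicontinuity can be omitted from (a).

**Example 2.** Let $X=A=\mathbb R$, $x_0=0$ and $S=\{0\}\cup\{1/n\mid n\ge1\}$. Put $w_s=1$ for all $s$, $k_0(r)=r$ and $k_{1/n}(r)=-1/n$. Then $f(x)=\max\{x,0\}$ is minimized at $0$. However, $S(0)=\{0\}$, and so

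$$\partial_Gf(0)+N_A(0)=\{1\}.$$

With the discrete topology on $S$, all hypotheses of Theorem 1 hold except compactness. With the usual topology, all hold except upper semicontinuity of $(s,r)\mapsto k_s(r)$.

This $f$ also has a two-element generator satisfying (F). Hence the regularity assumptions must be imposed on the generator used to form $\partial_Gf$, as they are in [9, Theorem 1] and in Theorem 2 above.
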